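# Stochastic three-operator splitting with reused samples: an exact convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic triangularly preconditioned primal-dual algorithm of Franci and Staudigl discards each mini-batch after one use. We determine exactly which data-independent patterns of sample reuse preserve its almost sure convergence on all problems with smooth convex sample costs. Reuse matters only through the total weight that each sample receives during the run. Under finite variance, these weights must be square summable. Under a moment of order $p\in(1,2)$, they must belong to weak $\ell^p$. The criterion also covers stochastic proximal gradient descent and multi-agent problems. The proof rests on a Robbins–Siegmund type result that needs no filtration.

## I. Introduction

We study the structured convex program

$$\min_{x}\; f(x)+g(x)+h(Lx),\qquad f(x)=\mathbb E[F(x,\xi)],\tag{1}$$

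where $f$ is smooth, $g$ and $h$ may be nonsmooth, and $L$ is linear. The law of $\xi$ is seen only through i.i.d. samples $\xi_1,\xi_2,\dots$. Franci and Staudigl [1] solve (1) by feeding mini-batch gradients into the triangularly preconditioned primal-dual algorithm (TriPD) of [2]. They require conditionally unbiased gradients, which means a new batch at every iteration. An agent that has paid for its observations may prefer to keep them, by enlarging its batch, sliding a window, or replaying a buffer. *Which patterns of reuse preserve almost sure convergence?*

Write the gradient step of iteration $k$ as $\sum_i a_{ki}\nabla F(X_k,\xi_i)$, with $a_{ki}\ge0$. The step size of iteration $k$ and the total weight of sample $i$ are

$$\gamma_k=\sum_i a_{ki},\qquad c_i=\sum_k a_{ki}.\tag{2}$$

We show that the iterates converge on every problem with smooth convex sample costs and finite second moments if and only if

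$$\sum_k\gamma_k^2=\infty\qquad\text{and}\qquad\sum_i c_i^2<\infty .$$

Given these sums, it is irrelevant when a sample is used, how often, and in which batches. Without the term $h(Lx)$, the criterion becomes $\sum_i c_i=\infty$ and $\sum_i c_i^2<\infty$. These are the Robbins–Monro conditions, indexed by samples instead of iterations.

### A. Main contributions and relation to the literature

1. We give a necessary and sufficient condition for almost sure convergence under arbitrary data-independent reuse (Theorems 1 and 2). It allows unbounded domains, unbounded sample Lipschitz constants and infinite variance.
2. We prove a version of the Robbins–Siegmund lemma [3] in which stability under the replacement of one sample takes the place of adaptedness (Proposition 1).
3. We show that the agents of a network can check the condition separately. We also find the slowest arrival of data that constant steps can tolerate.

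Almost sure convergence results such as [1], [4]–[6] use conditionally unbiased oracles. For new batches of sizes $N_k$ and constant steps, our finite-variance condition reduces to the familiar $\sum_k1/N_k<\infty$. The proof in [1] uses this condition, although only $N_k\to\infty$ is assumed there. Theorem 2 shows that it cannot be omitted.

The closest work is that of Combettes and Pesquet [7], [8], who allow biased oracles in forward-backward and primal-dual splitting. Without relaxation, they need the conditional biases and standard deviations to be summable. They apply this to nested batches for least squares, with a bounded domain and fourth moments. For batches of size $N_k$, such summability amounts to $\sum_kN_k^{-1/2}<\infty$. We obtain the exact condition $\sum_k1/N_k<\infty$ when each sample is used boundedly often. For nested batches the gain is logarithmic, and the exact condition is $\sum_k k/N_k<\infty$. The ODE method [9] also admits correlated noise, but with vanishing steps and bounded iterates, and it yields convergence to a set.

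Our basic tool is algorithmic stability [10], [11]. It has been used to bound expected losses at a fixed horizon for repeated batches [12] and for general batch schedules [13]. Convergence of the iterates requires a maximal inequality over an infinite horizon, and this is our main technical step. Lemma 4 adapts the second-moment argument for stable algorithms [14], [15]. The level-dependent truncation in Proposition 1 follows an idea of Ossiander [16]. Counting conditions on weights go back to [17].

### B. Notation and preliminary results

The spaces $\mathcal H,\mathcal G$ are Euclidean, and $\mathcal Z=\mathcal G\times\mathcal H$ has elements $z=(y,x)$. We write $\|x\|_Q^2=\langle Qx,x\rangle$ and $\operatorname{prox}^Q_g(x)=\operatorname{argmin}_u\{g(u)+\frac12\|u-x\|_Q^2\}$. The conjugate of $h$ is $h^*$.

A differentiable function $\phi$ is *$Q$-smooth convex* if $\phi$ and $\frac12\|\cdot\|_Q^2-\phi$ are convex. Then $\nabla\phi$ is $\|Q\|$-Lipschitz. For positive definite $P\succeq Q$, the Baillon–Haddad theorem [18, Cor. 18.17] gives

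$$\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle\ge\|\nabla\phi(x)-\nabla\phi(x')\|_{P^{-1}}^2.\tag{3}$$

For $p\in(1,2]$, we say that weights $c_i\in[0,\infty]$ satisfy $(\mathrm W_p)$ if

$$\sum_i c_i^2<\infty\quad(p=2),\qquad\qquad \sup_{t>0}\;t^p\,\#\{i:c_i>t\}<\infty\quad(p<2).$$

**Lemma 1.** *If $(\mathrm W_p)$ holds, $\rho\ge0$ and $\mathbb E\rho^p<\infty$, then $\sum_i\mathbb E\min\{c_i\rho,c_i^2\rho^2\}<\infty$.*

*Proof.* The case $p=2$ is immediate. For $p<2$, put $\psi(t)=\min\{t,t^2\}$. Then

$$\sum_i\psi(c_i\rho)=\int_0^\infty\psi'(t)\,\#\{i:c_i\rho>t\}\,dt\le C\rho^p\int_0^\infty\psi'(t)t^{-p}\,dt,$$

and the last integral is finite. ∎

## II. Stochastic Primal-Dual Algorithm with Reuse

Fix $p\in(1,2]$. Define the maximally monotone operators $\mathsf A(y,x)=\partial h^*(y)\times\partial g(x)$ and $\mathsf M(y,x)=(-Lx,L^*y)$. The set of primal-dual solutions is

$$\mathcal Z^*=\{z:\;0\in(\mathsf A+\mathsf M)z+(0,\nabla f(x))\}.$$

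**Assumption 1.**

- (i) The functions $g$ on $\mathcal H$ and $h$ on $\mathcal G$ are proper, closed and convex, and $\mathcal Z^*\ne\emptyset$.
- (ii) Each $F(x,\cdot)$ is integrable, and each $F(\cdot,\xi)$ is $Q(\xi)$-smooth convex, with $Q$ measurable.
- (iii) The variable $\rho(\xi)=1+\|\nabla F(0,\xi)\|+\|Q(\xi)\|$ has a finite $p$-th moment.
- (iv) With $\bar Q=\mathbb E\,Q(\xi)$, the preconditioners $\Sigma,\Gamma\succ0$ satisfy $\Gamma^{-1}-\frac12\bar Q-L^*\Sigma L\succ0$.

Thus $\|\nabla F(x,\xi)\|\le\rho(\xi)(1+\|x\|)$, $\nabla f=\mathbb E\nabla F$, and $f$ is $\bar Q$-smooth convex. Condition (iv) is the step-size rule of deterministic TriPD, imposed only on the mean curvature bound.

The substitution $(y,x)\mapsto(\Sigma^{-1/2}y,\Gamma^{-1/2}x)$ preserves the assumption and the algorithm below. We therefore take $\Sigma$ and $\Gamma$ to be identities in the analysis.

### A. The TriPD map

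For $\gamma\in(0,1]$ and $q\in\mathcal H$, define $T_\gamma(z,q)=z_+=(y_+,x_+)$ by

$$\hat y=\operatorname{prox}_{\gamma h^*}(y+\gamma Lx),\quad x_+=\operatorname{prox}_{\gamma g}(x-q-\gamma L^*\hat y),\quad y_+=\hat y+\gamma L(x_+-x).$$

This map is Lipschitz in $(z,q)$, uniformly in $\gamma$. Every $z^*\in\mathcal Z^*$ satisfies $T_\gamma(z^*,\gamma\nabla f(x^*))=z^*$. The optimality conditions of the two proximal steps give

$$z-z_+-(0,q)\in\gamma(\mathsf A+\mathsf M)\hat z,\qquad \hat z=(\hat y,x_+)=z_++(\gamma L(x-x_+),0).\tag{4}$$

We need a two-point form of the descent inequality of [2].

**Lemma 2.** *There are $\delta,\mu>0$ with the following property. Let $\gamma\in(0,1]$ and $e\in\mathcal H$, and let $\phi$ be $(\bar Q+\delta\,\mathrm{Id})$-smooth convex. Put $z_+=T_\gamma(z,\nabla\phi(x))$, $z'_+=T_\gamma(z',\nabla\phi(x')-e)$ and $d=(z-z_+)-(z'-z'_+)$. Then*

$$\|z_+-z'_+\|^2\le\|z-z'\|^2-\mu\|d\|^2-2\langle e,x_+-x'_+\rangle.$$

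*Proof.* Choose $\delta\in(0,1]$ with $\mathrm{Id}-\frac12\bar Q-L^*L\succeq\delta\,\mathrm{Id}$. Write $P=\bar Q+\delta\,\mathrm{Id}$, $d=(d_y,d_x)$ and $G=\nabla\phi(x)-\nabla\phi(x')$. By (4) and monotonicity,

$$\langle d,z_+-z'_+\rangle+\gamma\langle d_y,Ld_x\rangle\ge\langle G+e,x_+-x'_+\rangle.$$

By (3), $\langle G,x_+-x'_+\rangle\ge\|G\|^2_{P^{-1}}-\langle G,d_x\rangle\ge-\frac14\|d_x\|_P^2$. Hence

$$\begin{aligned}\|z-z'\|^2-\|z_+-z'_+\|^2-2\langle e,x_+-x'_+\rangle&\ge\|d\|^2-2\gamma\langle d_y,Ld_x\rangle-\tfrac12\|d_x\|^2_P\\&\ge\|d_y-\gamma Ld_x\|^2+\tfrac\delta2\|d_x\|^2.\end{aligned}$$

Since $\|L\|\le1$, the last expression is at least $\frac\delta6\|d\|^2$. ∎

### B. Sampling designs

A *design* is a deterministic array $a_{ki}\ge0$, with $k\ge0$ and $i\ge1$, whose rows have finite support and sums $\gamma_k\in(0,1]$. We discard samples with $c_i=0$. Random designs that are independent of the samples are covered by conditioning. Set $\phi_k=\sum_i a_{ki}F(\cdot,\xi_i)$.

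**Algorithm 1.** Given $Z_0=(Y_0,X_0)\in\mathcal Z$, iterate

$$\begin{aligned}\hat Y_k&=\operatorname{prox}^{\Sigma^{-1}}_{\gamma_kh^*}(Y_k+\gamma_k\Sigma LX_k),\\ X_{k+1}&=\operatorname{prox}^{\Gamma^{-1}}_{\gamma_kg}\big(X_k-\Gamma\nabla\phi_k(X_k)-\gamma_k\Gamma L^*\hat Y_k\big),\\ Y_{k+1}&=\hat Y_k+\gamma_k\Sigma L(X_{k+1}-X_k).\end{aligned}$$

The method of [1] has $a_{ki}=1/N_k$ on disjoint batches of sizes $N_k$. The case $\mathcal G=\{0\}$ is stochastic proximal gradient descent.

In normalized coordinates, $Z_{k+1}=\mathbb T_kZ_k$, where $\mathbb T_kz=T_{\gamma_k}(z,\nabla\phi_k(x))$. We put

$$Q_k=\sum_i a_{ki}Q(\xi_i),\qquad w_k(x)=\nabla\phi_k(x)-\gamma_k\nabla f(x).$$

The function $\phi_k$ is $Q_k$-smooth convex.

**Lemma 3.** *Under $(\mathrm W_p)$, almost surely $\sum_k\|Q_k-\gamma_k\bar Q\|^2<\infty$. For each fixed $x$, almost surely $\sum_k\|w_k(x)\|^2<\infty$.*

*Proof.* Both errors have the form $\sum_i a_{ki}\chi(\xi_i)$, with $\mathbb E\chi=0$ and $\|\chi\|\le C\rho$. Split $\chi(\xi_i)=\chi_i^{(1)}+\chi_i^{(2)}$ into its centered parts on $\{c_i\rho(\xi_i)\le1\}$ and on the complement. Using the Frobenius norm for matrices,

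$$\sum_k\mathbb E\Big\|\sum_i a_{ki}\chi_i^{(1)}\Big\|^2\le\sum_i c_i^2\,\mathbb E\|\chi_i^{(1)}\|^2,\qquad \sum_k\mathbb E\Big\|\sum_i a_{ki}\chi_i^{(2)}\Big\|\le\sum_i c_i\,\mathbb E\|\chi_i^{(2)}\|.$$

Both right-hand sides are finite by Lemma 1. ∎

## III. Convergence Analysis

Lemma 2 leaves the error term $\langle w_k(x^*),X_{k+1}-x^*\rangle$. Under reuse, its conditional means need not be summable. We first develop a substitute for the martingale argument.

### A. A Robbins–Siegmund lemma without a filtration

In this subsection the $\xi_i$ are independent but may have different laws. Let $r_i=r_i(\xi_i)\ge0$, and let $\eta_i=\eta_i(\xi_i)$ be centered vectors with $\|\eta_i\|\le r_i$. Put

$$\bar r_i=\min\{r_i,1\},\qquad v_i=\mathbb E[r_i\bar r_i],$$

and assume $\sum_i v_i<\infty$. For $0<\varepsilon\le1$,

$$\mathbb E\bar r_i^2\le v_i,\qquad \mathbb Er_i\,\mathbb E\bar r_i\le v_i,\qquad \mathbb E[r_i\mathbf 1_{r_i>\varepsilon}]\le\frac{v_i}\varepsilon,\qquad \mathbb P(r_i>\varepsilon)\le\frac{v_i}{\varepsilon^2}.\tag{5}$$

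The second bound holds because $\bar r_i$ is a nondecreasing function of $r_i$.

From now on, a prime marks a quantity recomputed after one sample $\xi_i$ is replaced by $\xi_i'$. We call a scalar or vector $U$ *stable* if it is a measurable function of finitely many samples, $\|U\|\le1$, and

$$\|U-U'\|\le r_i+r_i'\qquad\text{for every $i$ and every replacement.}$$

This implies $\|U-U'\|\le2(\bar r_i+\bar r_i')$. Deterministic convex combinations of stable variables are stable. We write $\mathbb E_i$ for integration over $\xi_i$ alone.

In the next two lemmas, the $u_i$ are stable vectors, and the $b_i\in[0,1]$ are constants of which finitely many are nonzero.

**Lemma 4.** *For $0<\varepsilon\le1$,*

$$\Big\|\sum_i b_i\mathbf 1_{r_i\le\varepsilon}\langle\eta_i,u_i\rangle\Big\|_{L^2}\le3\Big(\sum_i b_i^2v_i\Big)^{1/2}+\frac9\varepsilon\sum_i b_iv_i.$$

*Proof.* Let $\zeta_i=\eta_i\mathbf 1_{r_i\le\varepsilon}$, $s_1=\sum_i b_iv_i$ and $s_2=(\sum_i b_i^2v_i)^{1/2}$. Decompose

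$$\langle\zeta_i,u_i\rangle=\langle\mathbb E\zeta_i,\mathbb E_iu_i\rangle+\langle\zeta_i,u_i-\mathbb E_iu_i\rangle+G_i,\qquad G_i=\langle\zeta_i-\mathbb E\zeta_i,\mathbb E_iu_i\rangle.$$

Since $\mathbb E\eta_i=0$, (5) gives $\|\mathbb E\zeta_i\|\le v_i/\varepsilon$. The first terms therefore contribute at most $s_1/\varepsilon$.

The second term is bounded in modulus by $2\bar r_i\min\{1,\bar r_i+\mathbb E\bar r_i\}$. These bounds are independent, with first and second moments at most $4v_i$. They contribute at most $4s_1+2s_2$.

Finally, $\mathbb E_iG_i=0$ and $\mathbb EG_i^2\le v_i$. For $i\ne j$, the centering gives

$$\mathbb E[G_iG_j]=\mathbb E[(G_i-\mathbb E_jG_i)(G_j-\mathbb E_iG_j)].$$

Stability gives $|G_i-\mathbb E_jG_i|\le2\|\zeta_i-\mathbb E\zeta_i\|(\bar r_j+\mathbb E\bar r_j)$, whose $L^2$ norm is at most $4\sqrt{v_iv_j}$. Hence $|\mathbb E[G_iG_j]|\le16v_iv_j$, and the $G_i$ contribute at most $s_2+4s_1$. ∎

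A second-moment bound alone is too weak for chaining. We improve it by treating separately the samples with large and small $b_i$. The former have little total influence, and the latter have little total variance.

**Lemma 5.** *Let $0<\varepsilon\le\frac12$ and $\sum_i b_iv_i\le\varepsilon^8$. Let $W$ be a difference of two stable scalars with $W\le\sum_i b_i\langle\eta_i,u_i\rangle$. Put $J=\sum_i b_ir_i\mathbf 1_{r_i>\varepsilon}$. Then, for $\lambda\ge0$,*

$$\mathbb P\big(W>J+(4\lambda+2)\varepsilon\big)\le2e^{-\lambda}+64\varepsilon^{10}.$$

*Proof.* The set $S=\{i:b_i>\varepsilon^4\}$ satisfies

$$\sum_{i\in S}v_i\le\varepsilon^4,\qquad\sum_{i\notin S}b_i^2v_i\le\varepsilon^{12}.\tag{6}$$

Call $i$ *hidden* if $i\in S$ and $r_i\le\varepsilon$. Let $\tilde{\mathbb E}$ be the expectation conditional on the set of hidden indices and on all samples that are not hidden. Conditionally, the hidden samples are independent, each with its law given $r_i\le\varepsilon$. By (5) and (6), $\mathbb P(r_i>\varepsilon)\le\frac14$ for $i\in S$. So every hidden index satisfies

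$$\tilde{\mathbb E}r_i^2\le2v_i,\qquad\|\tilde{\mathbb E}\eta_i\|\le2v_i/\varepsilon.$$

Reveal the hidden samples one at a time. The resulting martingale differences of $W-\tilde{\mathbb E}W$ are bounded by $2(r_i+\tilde{\mathbb E}r_i)\le4\varepsilon$, and have conditional second moments at most $32v_i$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\tilde{\mathbb E}\exp\frac{W-\tilde{\mathbb E}W}{4\varepsilon}\le\exp\Big(\frac2{\varepsilon^2}\sum_{i\in S}v_i\Big)\le2.$$

Thus $\mathbb P(W-\tilde{\mathbb E}W>4\lambda\varepsilon)\le2e^{-\lambda}$.

It remains to bound $\tilde{\mathbb E}W$. For hidden $i$, compare $u_i$ with its value $u_i'$ at a conditionally independent copy of $\xi_i$. This gives

$$\tilde{\mathbb E}\langle\eta_i,u_i\rangle\le\tilde{\mathbb E}[r_i(r_i+r_i')]+\|\tilde{\mathbb E}\eta_i\|\le4v_i+2v_i/\varepsilon\le4v_i/\varepsilon.$$

The hidden indices therefore contribute at most $4\varepsilon^7\le\varepsilon$. Those with $r_i>\varepsilon$ contribute at most $J$, which is known under the conditioning. Hence

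$$\tilde{\mathbb E}W\le\varepsilon+J+\tilde{\mathbb E}A,\qquad A=\sum_{i\notin S}b_i\mathbf 1_{r_i\le\varepsilon}\langle\eta_i,u_i\rangle.$$

Lemma 4 and (6) give $\|A\|_{L^2}\le3\varepsilon^6+9\varepsilon^7\le8\varepsilon^6$. By the inequalities of Jensen and Chebyshev, $\mathbb P(\tilde{\mathbb E}A>\varepsilon)\le64\varepsilon^{10}$. ∎

**Proposition 1.** *Let $\alpha_{ki}\ge0$ be deterministic, with finitely supported rows and $\sum_k\alpha_{ki}\le1$. Let $V_k$ and $U_k$ be stable, let $D_k\ge0$, and suppose that*

$$V_{k+1}\le V_k-D_k+\sum_i\alpha_{ki}\langle\eta_i,U_k\rangle.\tag{7}$$

*Then $\sum_k\mathbb ED_k<\infty$ and $V_k$ converges almost surely. Moreover, for each $\beta>0$ there is an $n$, depending only on $\beta$, $(\alpha_{ki})$ and $(v_i)$, such that*

$$\mathbb P\Big(\sup_{m\ge k\ge n}(V_m-V_k)>\beta\Big)\le\beta.\tag{8}$$

*Proof.* With an independent copy of $\xi_i$, (5) gives $\mathbb E\langle\eta_i,U_k\rangle=\mathbb E\langle\eta_i,U_k-U_k'\rangle\le4v_i$. Summing (7) yields $\sum_k\mathbb ED_k\le2+4\sum_i v_i$.

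To prove (8), interpolate $V_k$ linearly to a function $V(t)$. For an interval $I\subset[0,\infty)$, put

$$\alpha_i(I)=\int_I\alpha_{\lfloor t\rfloor i}\,dt,\qquad\tau(I)=\sum_i\alpha_i(I)v_i+\int_Ie^{-t}\,dt.$$

The measure $\tau$ is finite and has a positive density. For $I=[s,t]$, (7) gives

$$W(I):=V(t)-V(s)\le\sum_i\alpha_i(I)\langle\eta_i,u_i\rangle,$$

where each $u_i$ is a deterministic convex combination of the $U_k$. Thus Lemma 5 applies with $b_i=\alpha_i(I)$ whenever $\tau(I)\le\varepsilon^8$.

Fix $\ell_0\ge8$, choose $n$ with $\tau([n,\infty))\le2^{-\ell_0}$, and take any integer $N>n$. Assign level $\ell_0$ to $[n,N]$, and bisect it repeatedly into parts of equal $\tau$-measure. At level $\ell$ there are at most $2^\ell$ intervals. Each has measure at most $\varepsilon_\ell^8$, where $\varepsilon_\ell=2^{-\ell/8}$. Define the nonnegative random measures

$$J_\ell(I)=\sum_i\alpha_i(I)r_i\mathbf 1_{r_i>\varepsilon_\ell},\qquad K_\ell=J_{\ell+1}-J_\ell.$$

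Let $I$ have level $\ell$. Lemma 5 shows that

$$W(I)\le J_\ell(I)+(4\ell+2)\varepsilon_\ell\tag{9}$$

fails with probability at most $2e^{-\ell}+64\cdot2^{-5\ell/4}$.

The summands of $K_\ell(I)$ are independent and lie in $[0,\varepsilon_\ell]$. By (5), their total mean is at most $2\varepsilon_\ell^7$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(K_\ell(I)/\varepsilon_\ell)\le2$. Therefore

$$K_\ell(I)\le\ell\varepsilon_\ell\tag{10}$$

fails with probability at most $2e^{-\ell}$. By (5) and Markov's inequality,

$$J_{\ell_0}([n,N])\le\varepsilon_{\ell_0}\tag{11}$$

fails with probability at most $\varepsilon_{\ell_0}^6$. So (9)–(11) hold for all intervals of all levels, outside an event of probability at most

$$\varepsilon_{\ell_0}^6+\sum_{\ell\ge\ell_0}2^\ell\big(4e^{-\ell}+64\cdot2^{-5\ell/4}\big).\tag{12}$$

Work outside this event. Let $s<t$ be endpoints of bisection intervals, and partition $[s,t]$ into maximal bisection intervals. There are at most two of each level. Those of level greater than $j$ lie in at most two intervals of level $j$, namely the ones with $s$ or $t$ in their interior. Sum (9) over the partition, writing $J_\ell=J_{\ell_0}+\sum_{\ell_0\le j<\ell}K_j$. By (10) and (11),

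$$V(t)-V(s)\le\varepsilon_{\ell_0}+\sum_{\ell\ge\ell_0}(10\ell+4)\varepsilon_\ell.\tag{13}$$

The endpoints are dense and $V$ is continuous, so (13) holds for all $n\le s<t\le N$. The bounds (12) and (13) do not depend on $N$ and tend to zero as $\ell_0\to\infty$. Letting $N\to\infty$ proves (8).

The supremum in (8) is nonincreasing in $n$, so it tends to zero almost surely. It dominates $\limsup_kV_k-\liminf_kV_k$. ∎

### B. Convergence of the iterates

**Theorem 1.** *Let Assumption 1 and $(\mathrm W_p)$ hold. Suppose that either*

- *(a) $\sum_k\gamma_k^2=\infty$, or*
- *(b) $\mathcal G=\{0\}$ and $\sum_k\gamma_k=\infty$.*

*Then the iterates $Z_k$ of Algorithm 1 converge almost surely to a $\mathcal Z^*$-valued random variable.*

*Proof.* Stopping times could destroy stability, so we localize with a Lipschitz cutoff.

*Step 1: an auxiliary process.* Fix $z^*\in\mathcal Z^*$ and $\beta\in(0,\frac13)$. By Lemma 3,

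$$m_k:=\|Q_k-\gamma_k\bar Q\|+\|w_k(x^*)\|\to0\quad\text{a.s.}$$

Choose $n_0$ and constants $\delta_k\ge\delta$, equal to $\delta$ for $k\ge n_0$, such that the event $\Omega_1=\{m_k\le\delta_k/2\text{ for all }k\}$ has probability at least $1-\beta$. Put

$$\theta_k=\min\{1,\max\{0,2-2m_k/\delta_k\}\}.$$

For $R\ge\max\{1,\|Z_0-z^*\|\}$, let $\Pi$ be the projection onto the ball $B$ of radius $R$ around $z^*$. Define $\tilde Z_0=Z_0$ and

$$Z_k^+=\mathbb T_k\tilde Z_k,\qquad\tilde Z_{k+1}=\Pi\big((1-\theta_k)\tilde Z_k+\theta_kZ_k^+\big).$$

Below, constants $C$ may depend on $\beta$, but not on $R$, $k$ or $i$.

*Step 2: stability.* If $\theta_k>0$, then $m_k\le\delta_k\le C$. In that case $\mathbb T_k$ is $C$-Lipschitz and $\|\mathbb T_kz-z^*\|\le CR$ on $B$. If also $k\ge n_0$, then $Q_k\preceq\bar Q+\delta\,\mathrm{Id}$, and $\mathbb T_k$ is nonexpansive by Lemma 2 with $e=0$.

Replace $\xi_i$ by $\xi_i'$, and let $s=\rho(\xi_i)+\rho(\xi_i')$. For fixed $z\in B$,

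$$|\theta_k-\theta_k'|\le Ca_{ki}s,\qquad\|\mathbb T_kz-\mathbb T_k'z\|\le CRa_{ki}s.$$

Hence $H_k(z):=\theta_k(\mathbb T_kz-z^*)$ changes by at most $CRa_{ki}s$. This is trivial if both cutoffs vanish. Otherwise assume by symmetry that $\theta_k>0$, and use

$$H_k(z)-H_k'(z)=(\theta_k-\theta_k')(\mathbb T_kz-z^*)+\theta_k'(\mathbb T_kz-\mathbb T_k'z).$$

It follows that

$$\|\tilde Z_{k+1}-\tilde Z_{k+1}'\|\le\Lambda_k\|\tilde Z_k-\tilde Z_k'\|+CRa_{ki}s,$$

with $\Lambda_k=C$ for $k<n_0$ and $\Lambda_k=1$ afterwards. Thus both $\tilde Z_k$ and $H_k(\tilde Z_k)$ change by at most $CRc_is$.

*Step 3: removing the cutoff.* Set $\alpha_{ki}=a_{ki}/c_i$ and

$$V_k=\frac{\|\tilde Z_k-z^*\|^2}{R^2},\qquad U_k=-\frac{2\theta_k(X_k^+-x^*)}{C_1R^2},\qquad D_k=\frac{\mu\theta_k\|Z_k^+-\tilde Z_k\|^2}{R^2},$$

$$\eta_i=C_1c_i\big(\nabla F(x^*,\xi_i)-\nabla f(x^*)\big),\qquad r_i=C_2c_i\rho(\xi_i).$$

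By Step 2, we can choose $C_1$ and then $C_2$, independently of $R$, so that $V_k$ and $U_k$ are stable and $\|\eta_i\|\le r_i$. Lemma 1 gives $\sum_i v_i<\infty$.

For $k\ge n_0$ and $\theta_k>0$, apply Lemma 2 to the points $\tilde Z_k$ and $z^*$, with $e=w_k(x^*)$. Since the squared norm is convex and $\Pi$ does not increase the distance to $z^*$, we obtain (7). When $\theta_k=0$, (7) is trivial.

Proposition 1 now gives an $n_1\ge n_0$, *independent of $R$*, such that $\Omega_2=\{V_k\le V_{n_1}+\beta\text{ for all }k\ge n_1\}$ has probability at least $1-\beta$. Choose $R$ so large that $\Omega_3=\{\max_{k\le n_1}\|Z_k-z^*\|\le R/2\}$ also has probability at least $1-\beta$.

On $\Omega_1\cap\Omega_2\cap\Omega_3$, every $\theta_k$ equals $1$, and $\tilde Z_k=Z_k$ for $k\le n_1$. Hence $V_k\le\frac14+\beta<1$ for all $k$. The projection never acts, so $\tilde Z_k=Z_k$ for all $k$. Since $\beta$ is arbitrary, Proposition 1 shows that almost surely

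$$\|Z_k-z^*\|\text{ converges}\qquad\text{and}\qquad\sum_k\|Z_{k+1}-Z_k\|^2<\infty.\tag{14}$$

By using a countable dense subset of $\mathcal Z^*$, we may assume that (14) holds for all $z^*\in\mathcal Z^*$ simultaneously. It therefore suffices to find one cluster point in $\mathcal Z^*$.

*Step 4: case (a).* Almost surely, the sequences $Z_{k+1}-Z_k$, $Q_k-\gamma_k\bar Q$ and $w_k(x)$ are square summable, for all $x$ in a countable dense set. Since $\sum_k\gamma_k^2=\infty$, a diagonal argument gives a subsequence along which each of them is $o(\gamma_k)$. Along it, the maps $\nabla\phi_k/\gamma_k$ are equi-Lipschitz, and so converge to $\nabla f$ locally uniformly.

Pass to a further subsequence with $Z_k\to\bar z$. The points $\hat z$ in (4) also tend to $\bar z$. Divide (4) by $\gamma_k$ and use the closed graph of $\mathsf A+\mathsf M$. This gives $\bar z\in\mathcal Z^*$.

*Step 5: case (b).* Let $\Psi=f+g$, and return to the auxiliary process. By (4), convexity, the descent lemma and $\bar Q\preceq2\,\mathrm{Id}$,

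$$\begin{aligned}\gamma_k\big(g(X_k^+)-g(x^*)\big)&\le\langle\tilde X_k-X_k^+-\nabla\phi_k(\tilde X_k),X_k^+-x^*\rangle,\\ f(X_k^+)-f(x^*)&\le\langle\nabla f(\tilde X_k),X_k^+-x^*\rangle+\|X_k^+-\tilde X_k\|^2.\end{aligned}$$

Combining these inequalities and multiplying by $2\theta_k$ gives

$$2\theta_k\gamma_k\big(\Psi(X_k^+)-\Psi(x^*)\big)\le R^2\Big(V_k-V_{k+1}+\frac{D_k}\mu\Big)-2\langle w_k(\tilde X_k),H_k(\tilde X_k)\rangle.$$

The last inner product is the sum over $i$ of

$$a_{ki}\langle\nabla F(\tilde X_k,\xi_i)-\nabla f(\tilde X_k),H_k(\tilde X_k)\rangle.$$

If $\tilde X_k$ and $H_k(\tilde X_k)$ are recomputed with an independent copy of $\xi_i$, this term has mean zero. By Step 2 and boundedness, the recomputation changes it by at most $C_R\alpha_{ki}r_i(\bar r_i+\bar r_i')$, where $C_R$ may depend on $R$. Its mean is therefore at most $2C_R\alpha_{ki}v_i$ in modulus, which is summable over $k$ and $i$.

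Take expectations and sum over $k$. Removing the cutoff as in Step 3 gives $\sum_k\gamma_k(\Psi(X_{k+1})-\Psi(x^*))<\infty$ almost surely. Since $\sum_k\gamma_k=\infty$ and $\Psi$ is lower semicontinuous, some cluster point minimizes $\Psi$. ∎

**Theorem 2.** *The conditions on the design in Theorem 1 are necessary. If $(\mathrm W_p)$ fails or $\sum_k\gamma_k^2<\infty$, then for some problem satisfying Assumption 1 and some $Z_0$, the iterates do not converge to a solution, even in probability. If $(\mathrm W_p)$ fails or $\sum_k\gamma_k<\infty$, the problem can be chosen with $\mathcal G=\{0\}$.*

*Proof.* Take $\mathcal H=\mathbb R$, $g=0$ and identity preconditioners.

If $\sum_k\gamma_k<\infty$, let $\mathcal G=\{0\}$ and $F=x^2/4$. Then $X_n=X_0\prod_{k<n}(1-\gamma_k/2)$ does not tend to $0$ unless $X_0=0$.

If $\sum_k\gamma_k^2<\infty$, let $\mathcal G=\mathbb R$, $F=0$ and $L=\frac12$, and let $h$ be the indicator function of $\{0\}$. Then $\mathcal Z^*=\{0\}$, and $\mathbb T_k$ is linear with determinant $1-\gamma_k^2/4$. The determinants of the products stay away from zero, so some orbit does not tend to $0$.

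If $(\mathrm W_p)$ fails, let $\mathcal G=\{0\}$, $X_0=0$ and $F(x,\xi)=\xi x$, with $\xi$ symmetric. Then

$$X_n=-\sum_i c_{n,i}\xi_i,\qquad c_{n,i}=\sum_{k<n}a_{ki}\uparrow c_i.$$

If $\sum_i c_i^2=\infty$, take $\xi$ Gaussian. Then $X_n$ is Gaussian with variance tending to infinity.

Otherwise $p<2$, and there are $t_j\downarrow0$, $j\ge1$, with $t_j\le1$ and $t_j^p\#\{i:c_i>t_j\}\ge4^j$. Let $|\xi|=j/t_j$ with probability $2^{-j}t_j^p$, and let $\xi=0$ with the remaining probability. Then $\mathbb E|\xi|^p<\infty$, while $\sum_i\mathbb P(c_i|\xi_i|>M)\ge2^j$ for all $j\ge M$. By the second Borel–Cantelli lemma, $\sup_i c_i|\xi_i|=\infty$ almost surely. Lévy's inequality for independent symmetric variables gives, for every $M$,

$$2\,\mathbb P(|X_n|>M)\ge\mathbb P\big(\max_i c_{n,i}|\xi_i|>M\big)\to1.$$

Thus $(X_n)$ is not tight. ∎

## IV. Distributed Optimization

Following [1], [2], let finitely many agents on a graph with edge set $E$ solve

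$$\min\sum_j f_j(x_j)+g_j(x_j)+h_j(L_jx_j)\quad\text{s.t.}\quad A_{jl}x_j+A_{lj}x_l=b_{(j,l)},\ \ (j,l)\in E,$$

where $f_j=\mathbb EF_j(\cdot,\xi^j)$. Placing the edge constraints in $h$ gives an instance of (1). With the block-diagonal preconditioners of [2], the iteration requires communication between neighbors only.

Let the agents have independent sample streams. Agent $j$ uses its own design $(a^j_{ki})$, and its cost satisfies Assumption 1(ii)–(iii) with its own exponent $p_j$. Only the row sums $\gamma_k$ are common. Assume (i) and (iv) for the aggregate problem, with $\bar Q=\operatorname{diag}(\bar Q_j)$.

**Corollary 1.** *Let $\sum_k\gamma_k^2=\infty$. The iterates converge almost surely to a primal-dual solution on every such problem if and only if the weights of each agent $j$ satisfy $(\mathrm W_{p_j})$.*

*Proof.* Index the samples by pairs $(j,i)$, put $\phi_k(x)=\sum_{j,i}a^j_{ki}F_j(x_j,\xi_i^j)$, and center each sample under its own law. Lemma 3 and Steps 1–4 use the common law only through $\mathbb E\nabla\phi_k=\gamma_k\nabla f$, $\mathbb EQ_k=\gamma_k\bar Q$ and Lemma 1. The two identities still hold, and Lemma 1 applies to each agent separately.

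For necessity, give the offending agent the example of Theorem 2, in a coordinate that enters no constraint. ∎

## V. Examples

### A. Constant steps

Let $\gamma_k=1$, and let iteration $k$ average over a batch $B_k$ of size $N_k$. Then

$$\sum_i c_i^2=\sum_{k,l}\frac{|B_k\cap B_l|}{N_kN_l}.\tag{15}$$

For $p=2$, this gives the following exact conditions.

| Pattern of reuse | Necessary and sufficient condition |
|---|---|
| Each sample lies in a uniformly bounded number of batches | $\sum_k1/N_k<\infty$ |
| Disjoint batches of sizes $n_j$, each used $q_j$ times, in any order | $\sum_jq_j^2/n_j<\infty$ |
| Nested batches $\{1,\dots,N_k\}$, with $N_k$ nondecreasing | $\sum_k k/N_k<\infty$ |

Nested batches tolerate the slowest possible arrival of data.

**Corollary 2.** *Let $\gamma_k=1$, and suppose that only $\xi_1,\dots,\xi_{M_k}$ are available at iteration $k$, with $M_k$ nondecreasing. Some design satisfies $(\mathrm W_p)$ if and only if*

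$$\sum_k\frac{k}{M_k}<\infty\quad(p=2),\qquad\qquad\inf_k\frac{M_k}{(k+1)^{p/(p-1)}}>0\quad(p<2).$$

*In that case the nested design with $N_k=M_k$ satisfies it.*

*Proof.* Every design has $\sum_{i\le n}c_i\ge\nu(n):=\#\{k:M_k\le n\}$. For $p=2$, Hardy's inequality gives

$$4\sum_i c_i^2\ge\sum_n\frac{\nu(n)^2}{n^2}=\sum_k(2k+1)\sum_{n\ge M_k}\frac1{n^2}\ge\sum_k\frac{2k+1}{M_k}.$$

The last sum equals (15) for the nested design.

For $p<2$, condition $(\mathrm W_p)$ says that the $n$-th largest weight is $O(n^{-1/p})$. It implies $k+1\le\sum_{i\le M_k}c_i\le CM_k^{1-1/p}$. Conversely, under the stated growth, the nested design has

$$c_i\le\sum_k\min\{1/i,\;C(k+1)^{-p/(p-1)}\}=O(i^{-1/p}).\qquad∎$$

The economic dispatch example of [1] has Gaussian quadratic coefficients, so its sample costs need not be convex. Theorem 1(a) nevertheless holds for quadratic samples with possibly indefinite Hessians $Q(\xi)$, provided that $\bar Q\succ0$ and $\gamma_k=1$. Indeed, convexity of $\phi_k$ is needed only when $\|Q_k-\bar Q\|\le\delta$, and we may take $\delta$ below the least eigenvalue of $\bar Q$.

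### B. Replay with single samples

Let $\mathcal G=\{0\}$ and $p=2$. At iteration $k$, draw one index uniformly from $\{1,\dots,M_k\}$, independently of everything else, with $M_k$ nondecreasing. Then

$$\mathbb E\sum_i c_i^2=\sum_k\gamma_k^2+2\sum_{l<k}\frac{\gamma_l\gamma_k}{M_k}.$$

This is finite for $\gamma_k=1/(k+1)$ and $M_k=\lceil\log^3(k+2)\rceil$. By Theorem 1(b), a buffer of this size suffices for almost sure convergence to a minimizer of $f+g$.

### C. Moment bounds alone do not allow reuse

The oracle model of [1] imposes only unbiasedness and a variance bound at each point. In that model, using every batch twice can cause divergence, however large the batches are.

Take $\mathcal H=\mathbb R$, $\mathcal G=\{0\}$, $g=0$, unit steps and $X_0=0$. Use batch $j$, of size $n_j$, at iterations $2j$ and $2j+1$. Let $\xi$ encode variables $\omega_j$ that are uniform on $\{1,\dots,2n_j\}$. Choose a centered function $u_j$ on this set, with $|u_j|<\frac14$, whose averages $\bar u_j(b)$ over the multisets $b$ of size $n_j$ are distinct and nonzero. This only requires avoiding finitely many hyperplanes.

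Set $-\nabla F(j,\xi)=u_j(\omega_j)$. At $x=j+\bar u_j(b)$, set $-\nabla F(x,\xi)=1-\bar u_j(b)$ if $\omega_j$ occurs in $b$. Otherwise use the constant that makes the mean zero. Interpolate linearly between these points, extend by a constant to the left, and integrate from $0$.

Then $f=0$, and the oracle is unbiased and bounded by $\frac54$. The first use of batch $j$ moves the iterate from $j$ to $j+\bar u_j(b)$, and the second moves it to $j+1$. Hence $X_{2j}=j$ for all $j$.

## VI. Conclusions

For smooth convex sample costs, the row and column sums of a design decide whether stochastic TriPD converges on every problem. Particular problems, such as strongly convex ones, may converge under weaker conditions. Section V-C shows that some regularity of the individual samples is indispensable. We do not know whether Lipschitz sample gradients suffice when only their mean is monotone. Designs that depend on the observed data are also outside our analysis.

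## References

[1] B. Franci and M. Staudigl, "Mini-batch stochastic three-operator splitting for distributed optimization," arXiv:2203.04020, 2022.

[2] P. Latafat, N. M. Freris and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[3] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[4] A. N. Iusem, A. Jofré, R. I. Oliveira and P. Thompson, "Extragradient method with variance reduction for stochastic variational inequalities," *SIAM J. Optim.*, vol. 27, 2017.

[5] L. Rosasco, S. Villa and B. C. Vũ, "A first-order stochastic primal-dual algorithm with correction step," arXiv:1602.07872, 2016.

[6] D. Cortild, C. Cartis and J. Peypouquet, "Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance," arXiv:2604.22581, 2026.

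[7] P. L. Combettes and J.-C. Pesquet, "Stochastic approximations and perturbations in forward-backward splitting for monotone operators," *Pure Appl. Funct. Anal.*, vol. 1, 2016.

[8] P. L. Combettes and J.-C. Pesquet, "Stochastic forward-backward and primal-dual approximation algorithms with application to online image restoration," arXiv:1602.08021, 2016.

[9] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[10] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[11] M. Hardt, B. Recht and Y. Singer, "Train faster, generalize better: stability of stochastic gradient descent," *ICML*, 2016.

[12] N. Agarwal, R. Anil, T. Koren, K. Talwar and C. Zhang, "Stochastic optimization with laggard data pipelines," arXiv:2010.13639, 2020.

[13] K. E. Nikolakakis, A. Karbasi and D. Kalogerias, "Select without fear: almost all mini-batch schedules generalize optimally," arXiv:2305.02247, 2023.

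[14] V. Feldman and J. Vondrák, "Generalization bounds for uniformly stable algorithms," *NeurIPS*, 2018.

[15] O. Bousquet, Y. Klochkov and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," *COLT*, 2020.

[16] M. Ossiander, "A central limit theorem under metric entropy with $L_2$ bracketing," *Ann. Probab.*, vol. 15, 1987.

[17] B. Jamison, S. Orey and W. Pruitt, "Convergence of weighted averages of independent random variables," *Z. Wahrsch. Verw. Gebiete*, vol. 4, 1965.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
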